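# INFERENCE OF GENERATORS FOR MARKOV JUMP PROCESSES FROM ARBITRARY SAMPLING INTERVALS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Estimation of the generator of an irreducible Markov jump process with $3\le d<\infty$ states is studied, for one path observed at known intervals $\tau_1,\tau_2,\dots$ that do not depend on the path. For any deterministic sequence of intervals, we prove that an estimator consistent for all such generators exists if and only if $\sum_n e^{-c\tau_n}\sin^2(\omega\tau_n)/\tau_n$ diverges for all $c,\omega>0$. For stationary ergodic intervals, one exists if and only if their distribution is not carried by a lattice. Given a bound on the jump rates, we then construct an estimator by linear programming and bound its mean squared error for every finite sequence of intervals. For bounded intervals, uniformly ergodic generators and $d\ge4$, the bound is minimax optimal up to constants and an arbitrarily small change in the rate bound. The generator need not be reversible or diagonalizable.

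**Key words.** Markov jump process, generator, irregular sampling, aliasing, linear program

**AMS subject classifications.** 62M05, 60J27, 62C20, 90C05

## 1. Introduction.

A Markov jump process is usually recorded at discrete times, and its generator $Q$ must be inferred from that record. With a constant sampling interval $\Delta t$, the data determine only $\exp(Q\Delta t)$, which several generators can share [4, 8, 18]. This phenomenon is known as aliasing. Among generators with jump rates at most $R$ it is absent if $R\Delta t<\pi$, and this threshold is sharp [3]. Likelihood asymptotics for constant intervals are given in [4, 9]. Recent error bounds for the generator of a matrix exponential time series assume that it lies on the principal branch of the logarithm [11].

Irregular sampling can remove aliasing, an idea that goes back at least to Shapiro and Silverman [17]. For jump processes it was pursued by Crommelin and Vanden-Eijnden [7]. They prove that, for i.i.d. intervals with law $\nu$, the matrix of transition frequencies converges almost surely to $P^e=\int e^{\tau Q}d\nu(\tau)$ [7, Theorem 3]. They then fit a generator to the spectrum of this matrix by convex optimization. They leave open what happens for intervals that are not i.i.d., and when the spectrum of $P^e$ determines that of $Q$.

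Other work concerns particular sampling mechanisms or other aspects of the problem. Asymptotic theory is available for sampling driven by an arrival intensity [10] and for diffusions observed at random intervals [1, 6]. Likelihood methods for unequal intervals are developed in [5, 15]. Exact identification by means of two clocks appears in [2] for jump processes and in [16] for the spectra of linear systems. To our knowledge, neither a characterization of the admissible sampling sequences nor error bounds covering arbitrary sequences were available.

This paper supplies both. First, we find the necessary and sufficient condition on the intervals for $Q$ itself, rather than $P^e$, to be consistently estimable. The intervals may tend to zero, tend to infinity, or approach a lattice. Second, we show that aliasing can be resolved by one linear program, with no eigenvalue computation and no search among branches of the logarithm. Third, we bound the error of this program in finite samples and prove a nearly matching lower bound for all estimators.

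Several of our tools are borrowed: uniformization [13], the replacement of powers by free variables as in moment relaxations [14], weighted moment conditions [10], the two-point method [19] and one-step estimation [20]. Divergence conditions for consistency are familiar from nonlinear regression [21]. The new ingredients are a dimension-free lower bound on the difference of two semigroups (Lemma 1) and a reduction of the data that preserves this difference for every sampling sequence (Lemma 2).

Section 2 treats consistency. Section 3 presents the linear program and its error analysis, and section 4 concludes. The proofs are in the appendices.

## 2. Consistent inference from arbitrary sampling intervals.

**2.1. Setting and basic properties.** Let $X_t$ be a Markov jump process on $\{1,\dots,d\}$, $d\ge3$, with irreducible generator $Q$, invariant distribution $\mu$ and transition matrices $P(t)=(p_{ij}(t))=e^{tQ}$. We observe $Y_n=X_{t_n}$ at known times $t_1<\dots<t_{N+1}$ and put $\tau_n=t_{n+1}-t_n$. The law of $Y_1$ is fixed but arbitrary. The times are deterministic unless stated otherwise. The consistency results and upper bounds extend, by conditioning, to random times independent of $X$. Minimizers are always chosen measurably.

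We use the norm $\|A\|=\max_i\sum_j|a_{ij}|$ and the standard basis vectors $\mathbf e_i$. Let $\mathcal G(R)$ be the set of generators with $\max_i|q_{ii}|\le R$, that is, with $I+Q/R$ stochastic. For $\alpha>0$, let $\mathcal G(R,\alpha)$ be the subset on which every entry of $e^{Q/R}$ is at least $\alpha$. Each irreducible member of $\mathcal G(R)$ belongs to such a subset. There, Doeblin's bound gives

$$\mu_i\ge\alpha,\qquad |p_{ji}(t)-\mu_i|\le(1-\alpha)^{\lfloor Rt\rfloor}\le e^{1-\alpha Rt}.\tag{2.1}$$

Finally, we write $s_\omega(t)=\sin(\omega t)/\omega$, with $s_0(t)=t$.

**2.2. The averaged transition matrix and its limitations.** The estimator $\hat P^e$ of [7] has entries

$$\hat p^e_{ij}=\frac{\sum_{n\le N}\mathbf 1(Y_n=i,\ Y_{n+1}=j)}{\sum_{n\le N}\mathbf 1(Y_n=i)}.$$

It does not record which interval belongs to which transition. The loss can prevent identification even if $\nu$ has a smooth density.

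EXAMPLE 1. Let $W$ be the cyclic shift on three states and $Q=(W-I)/\sqrt3$. Let $\nu$ be the gamma law with shape $12$ and scale $1$, so that $P^e=(I-Q)^{-12}$. The nonzero eigenvalues of $Q$ are $-e^{\pm i\pi/6}$, and $(1+e^{\pm i\pi/6})^{-12}$ is real. Thus $P^e$ is a real circulant with real spectrum, and is therefore symmetric. The distinct generators $Q$ and $Q^\top$ have the same $P^e$.

**2.3. A criterion for consistency.** Our main result describes what can be achieved with the full record.

THEOREM 1. *For any sequence of positive intervals $(\tau_n)$, the following are equivalent.*

(a) *For all $c>0$ and $\omega>0$,*

$$\sum_{n=1}^\infty e^{-c\tau_n}\,\frac{\sin^2(\omega\tau_n)}{\tau_n}=\infty.\tag{2.2}$$

(b) *Some estimator converges to $Q$ almost surely as $N\to\infty$, for every irreducible $Q$.*

(c) *Some estimator converges to $Q$ in probability as $N\to\infty$, for every irreducible $Q$.*

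*A single rule, using only $(t_n,Y_n)_{n\le N+1}$ and no bound on $Q$, achieves* (b) *for all sequences satisfying* (a).

The proof is in Appendix D. Up to a constant factor, a term of (2.2) measures what one interval reveals about the orientation of a damped rotation with frequency $\omega$.

EXAMPLE 2. If $\tau_n\to0$, condition (a) says that $t_n\to\infty$. For $\tau_n=h+n^{-\beta}$ with $h,\beta>0$, it holds exactly when $\beta\le1/2$, although the intervals converge to a constant. It fails for $\tau_n=\log(n+1)$. It holds for $\tau_n=\sqrt{\log(n+1)}$, because infinitely many blocks $m\le n\le2m$ contribute $m^{1-o(1)}$ to the sum.

Many sampling schemes have a limit distribution:

$$\frac1N\sum_{n\le N}\delta_{\tau_n}\ \text{ converges weakly to a probability measure $\nu$ on }(0,\infty).\tag{2.3}$$

This holds for periodic intervals, and almost surely for stationary ergodic ones.

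THEOREM 2. *Under (2.3), $\hat P^e\to\int P(\tau)\,d\nu(\tau)$ almost surely. If also $\nu(h\mathbb N)<1$ for all $h>0$, then $Q$ has a strongly consistent estimator. For stationary ergodic intervals independent of $X$, this last condition on $\nu$ is also necessary for an estimator consistent at all irreducible $Q$ to exist.*

The proof is in Appendix E. The first assertion contains [7, Theorem 3] and confirms the extension anticipated there. The second shows that the generator of Example 1 can be recovered, although not from $P^e$.

## 3. Inference as a linear program.

The estimator behind Theorem 1 is not defined by a convex problem and comes with no rate. We now assume that $Q\in\mathcal G(R)$ for a known $R$, and we use only the intervals with $\tau_n\le T$, for a chosen cutoff $T$.

**3.1. The estimator.** For a bounded sequence $\Phi=(\Phi_j)_{j\ge0}$ of $d\times d$ matrices, put

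$$\Phi_j(t)=\sum_{k\ge0}e^{-Rt}\frac{(Rt)^k}{k!}\,\Phi_{j+k}.$$

If $\Phi_j=(I+Q/R)^j$, then $P(t)\Phi_j=\Phi_j(t)$. This relation is linear in $\Phi$. We fit it to the data without requiring the $\Phi_j$ to be powers of one matrix.

Group the intervals into bins

$$\mathcal N_b=\{n\le N:\ \tau_n\le T,\ \ b<60R\tau_n\le b+1\},\qquad b=0,1,\dots$$

On each bin, apply Gram–Schmidt to the vectors $(1)_{n\in\mathcal N_b}$ and $(1/\tau_n)_{n\in\mathcal N_b}$, with the inner product $\sum_n\tau_nu_nv_n$. This gives an orthonormal basis $\mathcal U_b$ of their span, with at most two elements. Extend these weight vectors by zero outside the bin, and let $\mathcal U=\bigcup_b\mathcal U_b$. Define

$$F_u(\Phi)_j=\sum_nu_n\,\mathbf e_{Y_n}\big(\mathbf e_{Y_{n+1}}^\top\Phi_j-\mathbf e_{Y_n}^\top\Phi_j(\tau_n)\big),\qquad E(\Phi)=\max_{u\in\mathcal U}\,\sup_{j\ge0}\|F_u(\Phi)_j\|,\tag{3.1}$$

with $E=0$ if $\mathcal U$ is empty.

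Let $L=\lceil\sqrt{RTN}\,\rceil$, $\theta_0=1$, and $\theta_j=\max(0,1-(j-1)/L)$ for $j\ge1$. Let $\hat\Phi$ minimize $E$ subject to

$$\Phi_0=I,\qquad \Phi_j\ge0\text{ entrywise},\qquad\text{each row of $\Phi_j$ sums to }\theta_j.\tag{3.2}$$

Our estimator is

$$\hat Q=R(\hat\Phi_1-I).\tag{3.3}$$

It is a generator because $\theta_1=1$. Only $\Phi_1,\dots,\Phi_L$ are unknown, and $E$ is convex and piecewise linear in them. The minimization is therefore a finite linear program.

**3.2. Sampling error and its optimality.** The accuracy of $\hat Q$ is governed by a number that can be computed from the sampling times alone:

$$J_N(\Omega,T)=\min_{0\le\omega\le\Omega}\ \sum_{n\le N,\ \tau_n\le T}\frac{s_\omega(\tau_n)^2}{\tau_n}.\tag{3.4}$$

It is an effective observation time. It is close to $t_{N+1}-t_1$ when all intervals are short, and it vanishes for a constant interval $\Delta t\ge\pi/\Omega$.

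THEOREM 3. *For all $N$, all positive $\tau_1,\dots,\tau_N$, all $0<T<\infty$ and all $Q\in\mathcal G(R,\alpha)$,*

$$\mathbb E\|\hat Q-Q\|^2\le\frac{C\,d}{\alpha^3}\;\frac{R^2}{1+R\,J_N(R,T)},$$

*where $C$ depends only on $RT$.*

The proof is in Appendix B. The reason for the sine is the following consequence of Lemma 1. For any $Q,Q'\in\mathcal G(R)$ there is one frequency $\omega\in[0,R]$ such that

$$\|e^{tQ}-e^{tQ'}\|\ge c\,|s_\omega(t)|\,\|Q-Q'\|\qquad\text{for all }0\le t\le T.\tag{3.5}$$

Here $c>0$ depends only on $RT$. It does not involve the dimension, eigenvalue gaps or the conditioning of eigenvectors.

The quantity (3.4) also limits every other procedure.

THEOREM 4. *Let $\kappa=1$ if $d\ge4$ and $\kappa=\sqrt3/2$ if $d=3$. Let $0\le\Omega<\kappa R$ and $\alpha\le10^{-6}/d$. For all $N$, all positive $\tau_1,\dots,\tau_N$ and every estimator $\check Q$,*

$$\sup_{Q\in\mathcal G(R,\alpha)}\mathbb E\|\check Q-Q\|^2\ge\frac{\big(1-\Omega/(\kappa R)\big)^2}{2304\,d}\;\frac{R^2}{1+R\,J_N(\Omega,\infty)}.$$

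This is proved in Appendix C. If $d\ge4$ and all $\tau_n\le T$, the two bounds differ only in their constants and in the use of $\Omega$, which may be arbitrarily close to $R$. Neither constant depends on $N$ or on the intervals. In the next example the orders agree exactly.

EXAMPLE 3. Let $d\ge4$ and $\alpha\le10^{-6}/d$. Suppose all intervals lie in $[h,T]$, where $Rh>\pi$ and $R(T-h)\le\pi/2$. This describes a clock that is too slow to avoid aliasing but is slightly irregular. Let $\bar\tau$ be the mean interval and $V_N=\sum_{n\le N}(\tau_n-\bar\tau)^2$.

Taking $\omega=\pi/\bar\tau$ gives $J_N(\pi/h,\infty)\le V_N/h$. For every $\omega\le R$ we have

$$\tfrac2\pi|\tau_n-\tau_m|\le|s_\omega(\tau_n-\tau_m)|\le|s_\omega(\tau_n)|+|s_\omega(\tau_m)|.$$

Squaring and summing over $n,m$ gives $J_N(R,T)\ge2V_N/(\pi^2T)$. The minimax mean squared error is therefore of exact order $1/(1+V_N)$, and (3.3) attains this order.

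For $\tau_n=h+(T-h)n^{-\beta}$ with $T>h$, the order is $N^{2\beta-1}$ if $0<\beta<1/2$ and $1/\log N$ if $\beta=1/2$. It does not tend to zero if $\beta>1/2$.

**3.3. Asymptotic normality.** Once aliasing is resolved, standard likelihood arguments apply. Let $q$ be the vector of off-diagonal entries of $Q$, and put

$$\mathcal L_N(q)=\sum_{n\le N}\log p_{Y_nY_{n+1}}(\tau_n;q),\qquad \mathcal I=\sum_{i,j}\mu_i\int\frac{\nabla_qp_{ij}\,\nabla_qp_{ij}^\top}{p_{ij}}\,d\nu.$$

THEOREM 5. *Assume (2.3), with $\nu(h\mathbb N)<1$ for all $h\ge\pi/R$. Let $Q\in\mathcal G(R)$ be irreducible, and fix $T$ large enough, depending on $\nu$ and $R$. Then $\mathbb E\|\hat Q-Q\|^2=O(1/N)$.*

*If moreover $q_{ij}>0$ for all $i\ne j$, then the Fisher information $\mathcal I$ is invertible. The Newton iterate $\tilde q=\hat q-[\nabla^2\mathcal L_N(\hat q)]^{-1}\nabla\mathcal L_N(\hat q)$ is defined with probability tending to one, and $\sqrt N(\tilde q-q)$ converges in distribution to a centered Gaussian vector with covariance $\mathcal I^{-1}$.*

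The proof is in Appendix E. Under these assumptions, the delta method gives Gaussian limits for simple eigenvalues and their smoothly normalized eigenvectors. These are counterparts of [7, Theorems 1 and 2] for non-constant intervals.

## 4. Conclusion.

The series (2.2) decides whether the generator can be inferred from a given sequence of sampling times. For bounded intervals and rates, the related sum (3.4) controls the attainable accuracy from both sides, and a linear program achieves the upper bound.

Some questions remain. The lower bound degenerates as $\Omega\uparrow\kappa R$, and the dependence of the constants on $d$, $\alpha$ and $RT$ has not been optimized. We give no rate for intervals tending to infinity, and we do not treat sampling times that depend on the path. The numerical performance of the linear program has not been studied.

## Appendix A. Three lemmas.

Unless $R$ is displayed, we choose the time unit so that $R=1$. This replaces $Q$ by $Q/R$ and $J_N$ by $RJ_N$, and multiplies all weight vectors by a common factor.

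LEMMA 1. *Let $G$ be an operator on a Banach space with $\|G\|\le2$, let $v\ne0$, and put $\psi(t)=\int_0^te^{sG}v\,ds$.*

(i) *For each $T>0$ there is $\omega\in[0,1]$ such that $\|\psi(t)\|\ge c_T\|v\|\,|s_\omega(t)|$ on $[0,T]$, where $c_T>0$ depends only on $T$.*

(ii) *In finite dimension there are $\omega\in[0,1]$ and $c>0$, depending on $G$ and $v$, such that $\|\psi(t)\|\ge c\,e^{-t}|s_\omega(t)|$ for all $t\ge0$.*

*Proof.* (i) Assume $\|v\|=1$ and $T\ge1$, and write $\rho(t)=\|\psi(t)\|$. Constants $C$ depend only on $T$. The identities $\psi(x+y)=\psi(x)+e^{xG}\psi(y)$ and $\psi(-x)=-e^{-xG}\psi(x)$ give

$$\rho(jx+ky)\le C\big(\rho(x)+\rho(y)\big)\tag{A.1}$$

for $|x|,|y|\le T$ and integers $|j|,|k|\le T+1$.

For $0<h<\pi$, write $\varphi_h=\int_0^he^{sG}ds=he^{hG/2}f(hG/2)$, where $f(z)=\sinh(z)/z$. The absolute values of the Taylor coefficients of $1/f$ are the coefficients of $z/\sin z$. Hence

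$$\|\varphi_h^{-1}\|\le e^h/\sin h.\tag{A.2}$$

Together with the trivial upper bound, this yields

$$|t|/C\le\rho(t)\le C|t|\qquad(|t|\le1).\tag{A.3}$$

Let $\Lambda>1$ be large, depending only on $T$. The constants $C$ will not depend on $\Lambda$. Put $\mathcal Z=\{t\in[1,T]:\rho(t)\le\Lambda^{-T}\}$. On $[0,T]\setminus\mathcal Z$ we have $|s_\omega(t)|\le t\le C\Lambda^T\rho(t)$ for every $\omega$. It remains to treat $\mathcal Z$, which we may assume nonempty.

*Step 1: $\mathcal Z$ is close to a lattice.* Let $h_0$ be the least $t\in[1,T]$ with $\rho(t)\le\Lambda^{-t}$. Each $t\in\mathcal Z$ satisfies $t\ge h_0$, so $t=k(t)h_0+s$ with an integer $1\le k(t)\le T+1$ and $|s|\le h_0/2$. By (A.1), for large $\Lambda$,

$$\rho(|s|)\le C\Lambda^{-h_0}\le\Lambda^{-h_0/2}\le\Lambda^{-|s|}.$$

Minimality of $h_0$ forces $|s|<1$. Then (A.3) gives $|s|\le C/\Lambda$.

*Step 2: refining the lattice.* Let $t_*$ minimize $\rho$ on $\mathcal Z$, and put $p=k(t_*)$ and $h=t_*/p$. Then $|h-h_0|\le C/\Lambda$. For large $\Lambda$ we get $h\ge1/2$, and (A.1) and (A.3) give $\rho(h)\le C/\Lambda$.

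For $t\in\mathcal Z$, Step 1 gives $|pt-k(t)t_*|\le C/\Lambda\le1$. Using (A.3), (A.1) and $\rho(t_*)\le\rho(t)$, we obtain

$$|t-k(t)h|\le|pt-k(t)t_*|\le C\rho\big(pt-k(t)t_*\big)\le C\rho(t).\tag{A.4}$$

*Step 3: the spacing can be taken at least $\pi$.* Suppose $h<\pi$. We have $\psi(t_*)=\varphi_hw$, where

$$w=\sum_{j=0}^{p-1}e^{jhG}v=pv+G\sum_{j=0}^{p-1}\psi(jh).$$

Thus $\|w\|\ge p-C/\Lambda\ge1/2$. By (A.2) and $h\ge1/2$,

$$\pi-h\le C\sin h\le C\rho(t_*).$$

In all cases, therefore, $h'=\max(h,\pi)$ satisfies $|t-k(t)h'|\le C\rho(t)$ on $\mathcal Z$. For $\omega=\pi/h'\le1$ we conclude that $|s_\omega(t)|\le|t-k(t)h'|\le C\rho(t)$ there.

(ii) On the complex span of $v,Gv,G^2v,\dots$, choose a nonzero linear functional $\phi$ with $\phi\circ G=z\phi$. Then $\phi(v)\ne0$ and $|z|\le2$. If $z=0$, then $\phi(\psi(t))=t\phi(v)$ and we take $\omega=0$. Otherwise write $z/2=x+iy$ and take $\omega=|y|$. The claim follows from

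$$|\phi(\psi(t))|=|\phi(v)|\,e^{tx}\frac{|\sinh(tz/2)|}{|z/2|}$$

and $|\sinh(tz/2)|^2=\sinh^2(tx)+\sin^2(ty)\ge|z/2|^2s_\omega(t)^2$. □

We use the next two lemmas in two settings. In both, $A$ is left multiplication by $Q\in\mathcal G(1,\alpha)$.

- **Setting I.** The space consists of bounded matrix sequences, with norm $\sup_j\|\Phi_j\|$. Matrices act termwise, $(B\Phi)_j=\Phi_{j+1}-\Phi_j$, and $\Phi$ satisfies (3.2).
- **Setting II.** The space consists of $d\times d$ matrices, $B$ is right multiplication by some $Q'\in\mathcal G(1)$, and $\Phi=I$.

In both settings $A$ and $B$ commute, $\|A+I\|\le1$, $\|B+I\|\le1$ and $\|\Phi\|=1$. In particular, $e^{tA}$ and $e^{tB}$ are contractions for $t\ge0$. Put

$$r(t)=(e^{tA}-e^{tB})\Phi=\int_0^te^{sA}e^{(t-s)B}(A-B)\Phi\,ds,\tag{A.5}$$

$$u(r)=\sum_nu_nr(\tau_n),\qquad F_u=\sum_nu_n\mathbf e_{Y_n}\big(\mathbf e_{Y_{n+1}}^\top\Phi-\mathbf e_{Y_n}^\top e^{\tau_nB}\Phi\big).$$

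In Setting I, $F_u$ is the residual in (3.1). With $G=A-B$ and $v=G\Phi$ we have $r(t)=e^{tB}\psi(t)$, so

$$\|r(t)\|\ge e^{-2t}\|\psi(t)\|.\tag{A.6}$$

In Setting II, $r(t)=e^{tQ}-e^{tQ'}$ and $v=Q-Q'$. Thus (A.6) and Lemma 1(i) prove (3.5).

LEMMA 2. *In both settings, for every bin,*

$$\sum_{n\in\mathcal N_b}\frac{\|r(\tau_n)\|^2}{\tau_n}\le8\sum_{u\in\mathcal U_b}\|u(r)\|^2.$$

*Proof.* We first approximate $r$ by an affine function with small relative error. Since $r''=(A+B)r'-ABr$, the function $y=\|r\|+\|r'\|$ satisfies $\|r''\|\le4y$. Gronwall's inequality gives $y(t)\le e^{5|t-t'|}y(t')$.

Let $t_0$ minimize $\|r\|$ on $[b/60,(b+1)/60]$, and put $\ell(t)=r(t_0)+(t-t_0)r'(t_0)$. For $t$ in this interval, write $s=|t-t_0|$ and $\delta=\|r(t)-\ell(t)\|$. Taylor's formula gives

$$\delta\le3s^2y(t_0)\le s\,y(t_0)/20.$$

By the choice of $t_0$,

$$s\,y(t_0)=s\|r(t_0)\|+\|\ell(t)-r(t_0)\|\le3\|r(t)\|+\delta.$$

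Together these give $\|r(t)-\ell(t)\|\le\|r(t)\|/6$.

Now put $[f]^2=\sum_{n\in\mathcal N_b}\|f(\tau_n)\|^2/\tau_n$. The Cauchy–Schwarz inequality gives $\|u(f)\|\le[f]$ for $u\in\mathcal U_b$. As $\ell$ is affine, the definition of $\mathcal U_b$ gives $\ell(\tau_n)/\tau_n=\sum_{u\in\mathcal U_b}u_n\,u(\ell)$ on the bin. Hence $[\ell]\le\sum_u\|u(\ell)\|$, and

$$[r]\le[\ell]+[r-\ell]\le\sum_u\|u(r)\|+3[r-\ell]\le\sum_u\|u(r)\|+\tfrac12[r].$$

The sum has at most two terms, so the lemma follows. □

LEMMA 3. *Let $D=\operatorname{diag}(\mu)$. For each $u\in\mathcal U_b$ there is a random variable $\eta_u$, the same for both settings and for all $\Phi$ and $Q'$, such that*

$$\|F_u-D\,u(r)\|\le\eta_u,\qquad \mathbb E\eta_u^2\le C\,d\,(b+1)^3/\alpha,$$

*where $C$ is an absolute constant.*

*Proof.* Put $D_n=\mathbf e_{Y_n}\mathbf e_{Y_n}^\top$ and $\xi_n=\mathbf e_{Y_n}\mathbf e_{Y_{n+1}}^\top-D_nP(\tau_n)$. Then

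$$F_u-D\,u(r)=\Big(\sum_nu_n\xi_n\Big)\Phi+\sum_nu_n(D_n-D)\,r(\tau_n).$$

We have $\|r'\|\le4$ and $\|r''\|\le8$. Hence $g(t)=r(t)/t=\int_0^1r'(xt)\,dx$ satisfies $\|g\|\le4$ and $\|g'\|\le4$. With

$$H(s)=\sum_{n:\,\tau_n>s}u_n\tau_n(D_n-D),$$

the second sum equals $H(0)g(0)+\int_0^{b+1}H(s)g'(s)\,ds$. We may therefore take

$$\eta_u=\Big\|\sum_nu_n\xi_n\Big\|+4\|H(0)\|+4\int_0^{b+1}\|H(s)\|\,ds.$$

The $\xi_n$ are martingale differences. Given $Y_n=i$, the expected squared Frobenius norm of $\xi_n$ is at most $2(1-p_{ii}(\tau_n))\le2\tau_n$. Since $\sum_n\tau_nu_n^2=1$, it follows that $\mathbb E\|\sum_nu_n\xi_n\|^2\le2d$.

Next, let $f_n=\mathbf 1(Y_n=i)-\mu_i$ and $w_n=\min(\tau_n,1)$. By (2.1), $|\mathbb Ef_nf_m|\le e^{1-\alpha|t_n-t_m|}$. The intervals $[t_n,t_n+w_n)$ are disjoint, so comparison with an integral gives $\sum_nw_ne^{-\alpha|t_n-t_m|}\le2e/\alpha$. For real numbers $a_n$, the inequality $2|a_na_m|\le a_n^2w_m/w_n+a_m^2w_n/w_m$ now yields

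$$\mathbb E\Big(\sum_{n\le N}a_nf_n\Big)^2\le\frac{2e^2}\alpha\sum_{n\le N}\frac{a_n^2}{w_n}.\tag{A.7}$$

Applied to each diagonal entry of $H(s)$, this gives $\mathbb E\|H(s)\|^2\le2e^2d(b+1)/\alpha$. Minkowski's inequality completes the proof. □

## Appendix B. Proof of Theorem 3.

We use Setting I. If $\mathcal U$ is empty, the claim follows from $\|\hat Q-Q\|\le2$. Otherwise let $\eta=\max_u\eta_u$. There are at most $\lceil60T\rceil$ nonempty bins, so Lemma 3 gives $\mathbb E\eta^2\le C(T)\,d/\alpha$.

Let $M=I+Q$. The sequence $\Phi^*_j=\theta_jM^j$ satisfies (3.2), and

$$((A-B)\Phi^*)_j=(\theta_j-\theta_{j+1})M^{j+1}$$

has norm at most $1/L$. By (A.5), the associated function $r^*$ satisfies $\|r^*(t)\|\le t/L$. Hence $\|u(r^*)\|\le\sqrt{NT}/L\le1$ for all $u\in\mathcal U$, and

$$E(\hat\Phi)\le E(\Phi^*)\le1+\eta.$$

Let $r$ be the function associated with $\hat\Phi$. Lemma 3 and $\mu_i\ge\alpha$ give $\|u(r)\|\le(1+2\eta)/\alpha$. The zeroth term of $v=(A-B)\hat\Phi$ is $M-\hat\Phi_1=Q-\hat Q$, so $\|v\|\ge\|\hat Q-Q\|$. Lemma 1(i), (A.6) and Lemma 2 now give

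$$c_T^2e^{-4T}J_N(1,T)\,\|\hat Q-Q\|^2\le\sum_{n\le N,\ \tau_n\le T}\frac{\|r(\tau_n)\|^2}{\tau_n}\le\frac{8\,|\mathcal U|\,(1+2\eta)^2}{\alpha^2}.$$

Taking expectations and combining with $\|\hat Q-Q\|\le2$ proves the theorem. □

## Appendix C. Proof of Theorem 4.

We construct pairs of generators for which (3.5) is sharp. They are a continuous family of variants of the cyclic examples of aliasing [3, 18].

Let $m=\min(d,4)$, so that $\kappa=\sin(2\pi/m)$ and $\chi=\cos(2\pi/m)\le0$. Define matrices indexed by $\mathbb Z_m$:

$$\Pi_{kl}=\frac1m,\qquad W_{kl}=\mathbf 1(l=k+1),\qquad Z_{kl}=\frac2m\cos\frac{2\pi(k+l)}m.$$

Let $V$ be the plane spanned by $(\cos(2\pi k/m))_k$ and $(\sin(2\pi k/m))_k$. All three matrices preserve $V$ and $V^\perp$, and $Z$ vanishes on $V^\perp$. On $V$, $\Pi$ vanishes, $Z$ is a reflection, and $W=\chi I+\kappa\Theta$ with $\Theta$ a quarter turn. In particular $\Theta Z=-Z\Theta$ there.

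Put $\gamma=(1-\Omega/\kappa)/2$. For $0\le\omega\le\Omega$ and $0<\varepsilon\le\gamma/4$, define

$$\beta=\frac{\sqrt{\omega^2+\varepsilon^2}}\kappa\le1-\gamma,\qquad K_\pm=(1-\beta)\Pi+\beta W\pm\varepsilon Z.$$

Entrywise, $K_\pm\ge\frac12(1-\beta)\Pi+\beta W$. So these matrices are stochastic, their entries are at least $\gamma/8$, and $K_\pm\ge W/8$.

The two matrices agree on $V^\perp$. On $V$ we have $(\beta\kappa\Theta\pm\varepsilon Z)^2=-\omega^2I$. Therefore

$$e^{tK_+}-e^{tK_-}=2\varepsilon\,e^{t\beta\chi}s_\omega(t)\,Z.$$

Choose a surjection $\sigma:\{1,\dots,d\}\to\mathbb Z_m$ and set $\bar K_{ij}=K_{\sigma(i)\sigma(j)}/|\sigma^{-1}(\sigma(j))|$. The map $K\mapsto\bar K$ is linear, respects products, and preserves both the norm and stochasticity. The generators $Q_\pm=\bar K_\pm-I$ thus satisfy

$$e^{tQ_+}-e^{tQ_-}=e^{-(1-\beta\chi)t}s_\omega(t)\,(Q_+-Q_-),\qquad 2\varepsilon\le\|Q_+-Q_-\|\le3\varepsilon.\tag{C.1}$$

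Consider the series $e^{tQ_\pm}=e^{-t}\sum_kt^k\bar K_\pm^k/k!$. Its terms with $1\le k\le m$ show that the entries of $e^{Q_\pm}$ are at least $(e\cdot8^4\cdot4!\,d)^{-1}>10^{-6}/d$. Hence $Q_\pm\in\mathcal G(1,\alpha)$. Every positive power of $\bar K_\pm$ has entries at least $\gamma/(8d)$, so the entries of $e^{tQ_\pm}$ are at least

$$(1-e^{-t})\frac{\gamma}{8d}\ge te^{-t}\frac{\gamma}{8d}.$$

Relative entropy is bounded by the $\chi^2$ divergence. By the chain rule and (C.1), the relative entropy between the two laws of $(Y_1,\dots,Y_{N+1})$ is therefore at most

$$\frac{72\,d\,\varepsilon^2}\gamma\sum_{n\le N}e^{-\tau_n}\frac{s_\omega(\tau_n)^2}{\tau_n}.\tag{C.2}$$

Let $J$ be any upper bound for the sum in (C.2), and take $\varepsilon=\gamma/(12\sqrt{d(1+J)})$. Then (C.2) is at most $1/2$. By Pinsker's inequality, so is the total variation distance. The open $\varepsilon$-balls around $Q_\pm$ are disjoint, whence

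$$\max_\pm\ \mathbb P_{Q_\pm}\big(\|\check Q-Q_\pm\|\ge\varepsilon\big)\ge1/4.\tag{C.3}$$

Choose $\omega$ to attain the minimum defining $J=J_N(\Omega,\infty)$. The resulting lower bound $\varepsilon^2/4$ is the one claimed. □

## Appendix D. Proof of Theorem 1.

Clearly (b) implies (c).

*(c) implies (a).* Suppose that the series (2.2) converges for some $c$ and $\omega$. Change the time unit so that $c\le1$ and $\omega\le1/2$. In Appendix C take $\Omega=1/2$ and

$$J=\sum_{n\ge1}e^{-\tau_n}s_\omega(\tau_n)^2/\tau_n<\infty.$$

Then $\varepsilon$ and $Q_\pm$ do not depend on $N$, and (C.3) contradicts (c).

*(a) implies (b).* For a given $R$, form the bins and weights with $T=\infty$. Write $F_u(Q')$ for the residual in Setting II. Let $\tilde Q_{N,R}$ minimize

$$\Gamma(Q')=\Big(\sum_be^{-b}\sum_{u\in\mathcal U_b}\|F_u(Q')\|^2\Big)^{1/2}$$

over the compact set $\mathcal G(R)$. Define also

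$$\Delta_{N,R}(Q,Q')=\sum_{n\le N}e^{-60R\tau_n}\frac{\|e^{\tau_nQ}-e^{\tau_nQ'}\|^2}{R\tau_n}.$$

Suppose $Q\in\mathcal G(R,\alpha)$ and rescale to $R=1$. By Lemma 3, $\eta^2=\sum_be^{-b}\sum_{u\in\mathcal U_b}\eta_u^2$ has mean at most $Cd/\alpha$, with $C$ absolute. Since $r=0$ when $Q'=Q$, we have $\Gamma(\tilde Q_{N,R})\le\Gamma(Q)\le\eta$. For $Q'=\tilde Q_{N,R}$, Lemma 3 then gives

$$\alpha^2\sum_be^{-b}\sum_{u\in\mathcal U_b}\|u(r)\|^2\le4\eta^2.$$

Using Lemma 2 and the inequality $b<60\tau_n$ on $\mathcal N_b$, we conclude that

$$\mathbb E\,\Delta_{N,R}(Q,\tilde Q_{N,R})\le Cd/\alpha^3\qquad\text{for all }N.\tag{D.1}$$

For distinct $Q,Q'\in\mathcal G(R)$, Lemma 1(ii) and (A.6), which do not use irreducibility, give $c>0$ and $\omega\ge0$ with

$$\|e^{tQ}-e^{tQ'}\|\ge c\,e^{-3Rt}|s_\omega(t)|\qquad(t\ge0).$$

Thus (a) implies $\Delta_{N,R}(Q,Q')\uparrow\infty$. (If $\omega=0$, use $t\ge|\sin t|$.) These functions are continuous and increase with $N$, so by Dini's theorem the divergence is uniform on compact sets of distinct pairs.

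Set $N_0=0$. For $k\ge1$, we can therefore define $N_k$ as the least $N>N_{k-1}$ such that

$$\Delta_{N,k}(Q,Q')\ge2^k\quad\text{for all }Q,Q'\in\mathcal G(k)\text{ with }\|Q-Q'\|\ge1/k.$$

At sample size $N$, use $\tilde Q_{N_k,k}$ for the largest $k$ with $N_k\le N$, and use the zero generator if $N<N_1$. This rule involves only the first $N+1$ observations and their times.

An irreducible $Q$ satisfies $p_{ij}(t)\ge c\,t^{d-1}$ for small $t$. It therefore belongs to $\mathcal G(k,k^{-d})$ for all large $k$. For those $k$, (D.1) and Markov's inequality give

$$\mathbb P\big(\|\tilde Q_{N_k,k}-Q\|\ge1/k\big)\le C\,d\,k^{3d}2^{-k}.$$

The Borel–Cantelli lemma yields (b). □

## Appendix E. Proofs of Theorems 2 and 5.

*Proof of Theorem 2.* We show that for bounded continuous $f$ on $(0,\infty)$, almost surely

$$\frac1N\sum_{n\le N}f(\tau_n)\mathbf 1(Y_n=i,Y_{n+1}=j)\to\mu_i\int f\,p_{ij}\,d\nu.\tag{E.1}$$

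Write the indicator as

$$(\xi_n)_{ij}+\big(\mathbf 1(Y_n=i)-\mu_i\big)p_{ij}(\tau_n)+\mu_ip_{ij}(\tau_n).$$

The last term gives the stated limit by (2.3). Fix $\delta>0$, and restrict the sums arising from the other two terms to $\tau_n>\delta$. Their second moments are $O(N)$, by martingale orthogonality and (A.7). After division by $N$, they tend to zero almost surely along $N=k^2$, by Chebyshev's inequality and the Borel–Cantelli lemma. The summands are bounded, so the same holds along all $N$.

The omitted indices have upper density at most $\nu((0,\delta])$. Letting $\delta\downarrow0$ along a sequence proves (E.1).

Taking $f=1$, and summing over $j$ for the denominator, gives the convergence of $\hat P^e$.

If $\nu(h\mathbb N)<1$ for all $h$, each bounded continuous function $e^{-ct}\sin^2(\omega t)/t$ has a positive integral. Hence (2.2) holds and Theorem 1 applies. Conversely, suppose the intervals are stationary and $\nu(h\mathbb N)=1$. Then almost surely all of them lie in $h\mathbb N$. Choose the time unit so that $\omega=\pi/h\le1/2$. By (C.1), the generators $Q_\pm$ give the same law to the data. □

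*Proof of Theorem 5.* Let $f_{\omega,T}(t)=\max(0,1-t/T)\,s_\omega(t)^2/t$. Its $\nu$-integral is continuous in $\omega$ and nondecreasing in $T$. For each $\omega\in[0,1]$ it is positive when $T$ is large. By compactness, one threshold for $T$ serves all these $\omega$.

For fixed $T$, the map $\omega\mapsto f_{\omega,T}$ is continuous in the supremum norm. The empirical averages therefore converge uniformly in $\omega$. Hence $\liminf J_N(1,T)/N>0$, and Theorem 3 gives the first assertion.

Now suppose all off-diagonal rates are positive. For $q'$ in a small complex neighborhood of $q$, the associated matrix has zero row sums. It has a simple eigenvalue $0$, and its other eigenvalues have uniformly negative real parts. So $P(t;q')$ converges uniformly in $q'$ as $t\to\infty$.

It follows that $p_{ii}(t;q')$ and $p_{ij}(t;q')/\min(t,1)$, $i\ne j$, extend to jointly continuous functions with $t\in[0,\infty]$, and they are positive at $q'=q$. On a smaller neighborhood their logarithms are bounded and holomorphic in $q'$. Cauchy's estimates then bound the derivatives of $\log p_{ij}$ in $q'$ of orders one to three, uniformly in $t$ and near $q$.

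A nonzero null vector of $\mathcal I$ would give a matrix $v\ne0$ with

$$\int_0^te^{sQ}ve^{(t-s)Q}ds=0\qquad\text{for $\nu$-almost all }t.$$

Apply Lemma 1(ii) to $Gx=(I+Q)x-x(I+Q)$. It shows that $s_\omega=0$ $\nu$-almost everywhere for some $\omega\in[0,1]$, contrary to the hypothesis. Thus $\mathcal I$ is invertible.

By (E.1), $N^{-1}\nabla^2\mathcal L_N(q)\to-\mathcal I$. The score $\nabla\mathcal L_N(q)$ is a martingale with bounded increments, and (E.1) shows that its quadratic variation divided by $N$ tends to $\mathcal I$. Under these two conditions, the martingale central limit theorem [12, Theorem 3.2] gives $N^{-1/2}\nabla\mathcal L_N(q)$ a centered Gaussian limit with covariance $\mathcal I$.

Finally, $\hat q-q=O_{\mathbb P}(N^{-1/2})$, and the third derivatives of $\mathcal L_N$ are $O(N)$ near $q$. Taylor's formula gives

$$\sqrt N(\tilde q-q)=\mathcal I^{-1}N^{-1/2}\nabla\mathcal L_N(q)+o_{\mathbb P}(1).\qquad\square$$
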